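# A Short Proof of the Lower Bound for Join Signatures

Claude

*Autonomous unpublished manuscript*

## Abstract

A join signature is a bit string computed from one relation alone, such that the join size of two relations can be estimated from their signatures. Alon, Gibbons, Matias, and Szegedy considered relations of size $n$ whose join size is promised to be at least $B$, where $n \le B \le n^2/2$. They showed that estimating the join size to within 1%, with probability 99%, requires signatures of $(n-\sqrt{B})^2/B$ bits in the worst case.

We give a short, self-contained proof of this theorem. It rests on the observation that a set is determined by its signature together with the list of membership queries that are answered wrongly. One weighted count of these lists gives the bound. No packing of sets, minimax principle, tail estimate, entropy inequality, or communication lower bound is needed. The proof yields the stated constant over the whole range of $B$, and it allows shared randomness and signatures of varying length.

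## 1 Introduction

The *join size* of two relations is the number of pairs of tuples, one from each, that agree on the joining attribute. If the value $v$ occurs $f_v$ times in $F$ and $g_v$ times in $G$, then $|F \bowtie G| = \sum_v f_v g_v$. A query optimizer would like to approximate this number from short summaries prepared in advance, one per relation. The central lower bound of Alon, Gibbons, Matias, and Szegedy [AGMS02, Theorem 4.3] limits how short the summaries can be.

**Signature schemes.** A scheme consists of a map $\Phi$ from relations to bit strings, called *signatures*, and a *pairing function* $D$ from pairs of strings to numbers. Its estimate of $|F \bowtie G|$ is $D(\Phi(F),\Phi(G))$. Both maps may depend on the relation size $n$ and on a *sanity bound* $B$, below which no accuracy is required. Both may use random coins, private or shared, and the coins are not charged to the signatures.

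**Theorem 1.1 ([AGMS02])** *Let $n$ be a positive integer, let $n \le B \le n^2/2$, and put $L=(n-\sqrt{B})^2/B$. Suppose that a scheme gives every relation of size $n$ a signature of at most $\ell$ bits. Suppose also that, for every two such relations with join size at least $B$, its estimate has relative error at most 1% with probability at least 99%. Then $\ell \ge L$.*

This paper gives a simpler proof of Theorem 1.1. Like the original proof, it uses only relations whose values are integers between $0$ and $10L$. Its only tools are the binomial theorem and the convexity of the exponential function. We do not revisit the algorithms of [AGMS02].

**Related work.** The proof in [AGMS02] combines Yao's principle with a large family of sets having small pairwise intersections. Liu and Wang [LW20] extended that method to other error parameters and other queries. Our relations are a variant of those in [AGMS02]: one relation stores a set, the other probes a single value, and a common value $0$ keeps the join size above $B$.

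The usual modern route to such bounds is a reduction from the one-way communication problem Index [KNR99, Nay99, Rou16]. Our counting lemma concerns its sparse version, approximate membership. Lower bounds for that problem were given by Carter et al. [CFG+78] for one-sided error and by Pagh and Rodler [PR01] for two-sided error. Guo and Li [GL26] determine the sharp asymptotic rate. We therefore claim no novelty for the type of bound in the lemma.

The ingredients of its proof also have a history. Describing an object by a message and a list of corrections is a standard encoding argument. Using weights in place of codewords is advocated by Morin, Mulzer, and Reddad [MMR17], and exponential weights on errors are familiar from rate-distortion theory [Sha59]. Our contribution is to reduce all of Theorem 1.1, including its constant, to one such count.

**Outline.** Section 2 contains the whole proof. Section 3 compares it with the earlier arguments, and Section 4 concludes.

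## 2 The Lower Bound

We first show that answering membership queries about a set requires many different labels (Section 2.1). We then use join signatures as the labels (Section 2.2).

### 2.1 Counting sets by their errors

In the following lemma, $\sigma(S)$ is the label of a set $S$, and $A(s)$ is the set reported for the label $s$. We write $\triangle$ for symmetric difference.

**Lemma 2.1** *Let $k$ be a positive integer and $T=\{1,\dots,10k\}$. Let $\sigma$ be a random map from the $k$-element subsets of $T$ to a fixed set of $M$ labels. Let $A$ be a random map from labels to subsets of $T$, not necessarily independent of $\sigma$. Put $W_S = S \,\triangle\, A(\sigma(S))$. If $\mathrm{Prob}(v\in W_S)\le 1/100$ for every $S$ and every $v \in T$, then $M\ge 4^k$.*

**Proof.** Let $z=2^{-10}$. For every outcome of $\sigma$ and $A$, the pair $(\sigma(S),W_S)$ determines $S$, because $S=A(\sigma(S))\,\triangle\, W_S$. Hence

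$$\sum_{S} z^{|W_S|} \;\le\; M\sum_{W\subseteq T} z^{|W|} \;=\; M(1+z)^{10k}. \tag{1}$$

Now take expectations. Since $\mathrm{E}|W_S|\le k/10$ and the function $x\mapsto z^x$ is convex and decreasing, each term on the left has expectation at least $z^{k/10}=2^{-k}$. There are $\binom{10k}{k}\ge 10^k$ terms, and $(1+z)^{10}<5/4$. Thus $5^k\le M\,(5/4)^k$. ■

### 2.2 Testing membership with joins

**Proof of Theorem 1.1.** The range of $B$ forces $n\ge2$. First we note that $\ell\ge 1$. The relation consisting of $n$ zeros has join size $n^2$ with itself. With the relation consisting of $\lceil n/2\rceil$ zeros and $\lfloor n/2\rfloor$ ones, it has join size between $n^2/2\ge B$ and $2n^2/3$. No number is within 1% of both sizes, so empty signatures do not suffice.

We may therefore assume $L>1$. Let $k=\lceil L/2\rceil$ and $T=\{1,\dots,10k\}$. We have $n\ge n^2/B=(1+\sqrt{L})^2>L+3$. It follows that $n>4$ and

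$$k+1\;<\;\frac{L}{2}+2\;<\;\frac{2n^2}{3B}\;<\;n. \tag{2}$$

For each $v\in T$ and each $k$-element set $S\subseteq T$, define relations of size $n$ as follows.

- $F_v$ has $b=\lfloor n/3\rfloor$ tuples of value $v$ and $a=n-b$ tuples of value $0$.
- $G_S$ has its tuples spread as evenly as possible over the $k+1$ values in $S\cup\{0\}$, with the value $0$ receiving $g=\lceil n/(k+1)\rceil$ of them.

Let $J=ag$. By (2), $J\ge \frac{2n}{3}\cdot\frac{n}{k+1}\ge B$. Moreover $b\ge a/4$, because $a\le 2b+2$ and $b\ge1$. Each value in $S$ occurs in $G_S$ at least $\lfloor n/(k+1)\rfloor\ge g/2$ times. Therefore

$$|F_v\bowtie G_S|=J \ \text{ if } v\notin S, \qquad\qquad |F_v\bowtie G_S|\ge J+\frac a4\cdot\frac g2=\frac98 J \ \text{ if } v\in S.$$

All these pairs satisfy the sanity bound. Since $1.01<1.1<0.99\cdot\frac98$, an estimate with relative error at most 1% exceeds $1.1J$ exactly when $v\in S$.

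Draw all the coins of the scheme once, and use the same coins for every pair $(F_v,G_S)$. Then the maps

$$\sigma(S)=\Phi(G_S), \qquad A(s)=\{v\in T:\ D(\Phi(F_v),s)>1.1J\}$$

satisfy the hypothesis of Lemma 2.1, with the $2^{\ell+1}-1$ strings of length at most $\ell$ as labels. Hence $2^{\ell+1}>4^k$. As $\ell$ is an integer, $\ell\ge 2k\ge L$. ■

Note that no value above $10L$ was used. The first paragraph uses only $0$ and $1$, and $10L\ge10(\sqrt2-1)^2>1$. In the rest of the proof $L>1$, and so $k\le L$.

## 3 Comparison of the Proofs

Each of the proofs compared here uses joins to test membership in a set. They differ in how they show that a test which sometimes errs still needs long signatures.

**The packing proof.** The argument of [AGMS02] has three steps.

1. Find $2^{L}$ sets of size $L$, in a universe of size $10L$, whose pairwise intersections have size at most $L/2$.
2. Put distributions on both relations, and pass to a deterministic scheme by Yao's principle.
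3. Show that sets sharing a signature force errors, and add up the errors over the signature classes.

The first step is left to the probabilistic method in [AGMS02]. A version for sufficiently large sets is proved in [LW20, Lemma 1], using entropy estimates for a hypergeometric tail. Inequality (1) replaces all three steps. It sums over all $k$-element sets, so no packing is needed, and it holds for every outcome of the coins, so it can simply be averaged. In addition, the original construction treats $\sqrt B$, $L$, and $B/(n-\sqrt B)$ as integers, whereas Section 2.2 makes no such assumption.

**Reduction from Index.** Such a reduction is brief once the Index lower bound is granted, but that bound then carries the difficulty. Its standard proofs use either a hard distribution, Markov's inequality, and the volume of a Hamming ball (see [Rou16]), or Fano's inequality and the chain rule for information.

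There is also the matter of the constant. For $t$ bits and error probability $\delta\in(0,1/2)$, the Index bound is $(1-H(\delta))t$, where $H$ is the binary entropy function [Nay99]. A reduction that reserves a tuple for each bit has $t\le n$, so at $\delta=0.01$ it gives at most $0.92n$. For $B=n$ and large $n$, this is less than $L=(\sqrt n-1)^2$, and a further step is needed to reach Theorem 1.1.

The count in Lemma 2.1 reaches the constant directly, and it also proves the Index bound. Applied to any family $\mathcal S$ of subsets of $\{1,\dots,t\}$, with error probability $\delta$ and any $0<z\le1$, it gives

$$|\mathcal S|\,z^{\delta t}\le M(1+z)^t .$$

Taking all $2^t$ subsets and $z=\delta/(1-\delta)$ yields $\log_2 M\ge(1-H(\delta))t$.

## 4 Conclusions

We have derived the lower bound of $(n-\sqrt B)^2/B$ bits, for 1% error, 99% confidence, and all $n\le B\le n^2/2$, from explicit relations and one weighted count. The proof never uses the length of $\Phi(F_v)$. The same bound therefore holds when the pairing function sees one relation in full and has a signature only for the other.
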